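# Minimax Regret in Stackelberg Games with Side Information under Full Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Stackelberg game with side information, a leader sees a context, commits to a mixed strategy, and then meets one of $K$ types of follower. Harris, Wu and Balcan showed that the leader can learn when either the followers or the contexts are i.i.d. We determine the minimax regret in both cases, up to universal constants, when the type is revealed after each round. Suppose the players have $A$ and $A_f$ actions, and let $d=\min\{K,A\log_2A_f\}$. For i.i.d. followers and adaptively chosen contexts, the minimax regret over $T\ge K$ rounds is $\Theta((dK)^{1/4}\sqrt T)$. With two actions per player this is $K^{1/4}\sqrt T$, whereas the greedy algorithm can suffer $\Omega(\sqrt{KT})$. For i.i.d. contexts and adversarial followers, the dependence on $K$ is logarithmic once the action sets are fixed. We also obtain the optimal rate when the context distribution drifts.

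## 1 Introduction

In a *Stackelberg game*, a *leader* announces a mixed strategy and a *follower* chooses a best response to it. These games are a standard model for scheduling patrols and inspections. Since payoffs in such applications vary with observable conditions, Harris, Wu and Balcan [1] introduced *Stackelberg games with side information*, in which each round begins with a public *context*. They proved that regret can be linear if an adversary controls both contexts and followers, and that it is $\tilde O(\sqrt T)$ if either sequence is i.i.d.

However, their analysis pays polynomially for the number of follower types, which can be very large even when both players have few actions. For i.i.d. followers, their algorithm estimates the type distribution and plays greedily. An adversary who has seen the same followers knows where this estimate is wrong, and can choose a context which exposes the error. How much of the resulting loss is unavoidable?

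**Overview of our results.** Our rates involve two effective dimensions,
$$d=\min\{K,\ A\log_2A_f\},\qquad D=\min\{K,\ A\log_2(A_f\lceil K/A\rceil)\}.$$

**Theorem 1.1.** *For all $K,A,A_f\ge2$ and $T\ge1$, the minimax regret with i.i.d. followers and adaptively chosen contexts is*
$$\Theta\Big(\min\Big\{T,\ T^{3/4}\big(d\log(1+K/T)\big)^{1/4}\Big\}\Big).$$
*In the range $K\le T$ considered in [1], this equals $\Theta((dK)^{1/4}\sqrt T)$.*

The upper bound comes from *auditing*: the leader re-solves each past context using only the followers who arrived afterwards, and corrects its estimate accordingly. This takes two offline Stackelberg computations per round. For $A=A_f=2$ and $K=T$, auditing has regret $O(T^{3/4})$, while the greedy algorithm can have linear regret.

Theorem 1.1 also corrects [1, Corollary 4.8], which states an $O(A_f\sqrt{T\log T})$ bound that no algorithm attains. Table 1 lists this result and the remaining ones.

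| Followers | Contexts | Bound from [1] | Minimax regret |
|---|---|---|---|
| i.i.d. | adaptive adversary | $O(K\sqrt{T\log T})$ | $\Theta((dK)^{1/4}\sqrt T)$ |
| i.i.d. | non-adaptive adversary | $O(K\sqrt{T\log T})$ | $\Theta(\sqrt{dT})$ |
| adversarial | i.i.d. | $O(\sqrt{KT\log T}+K)$ | $\Theta(\sqrt{DT})$ |
| adversarial | total drift $V$ | $\Omega(T)$ for $V=T$ | $\Theta(\min\{T,\sqrt{D(1+V)T}\})$ |

*Table 1: Regret under full feedback for $K\le T$. In the first two rows, the argument of [1] is easily sharpened to $O(\sqrt{KT})$.*

**Related work.** Balcan et al. [2] studied adversarial follower sequences without contexts, and introduced the approximate extreme points that we use. For i.i.d. followers without contexts, Personnat et al. [3] prove bounds of $O(\sqrt{T\min\{K,A\log(KA_fT)\}})$ and $\Omega(\sqrt{T\min\{K,A\}})$. Our non-adaptive rate refines their approach. With contexts, Balcan et al. [4] obtain $\tilde O(K\sqrt T)$ and $\tilde O(K^{2.5}\sqrt T)$ regret in the two settings under bandit feedback. Balcan, Fragkia and Harris [5] treat contexts which determine the follower's type.

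The closest work on adaptivity is by Jin [6], who studies linear bandits with adaptively chosen action sets. In dimension $K$ with polynomially many actions (at least $K$), the rate there is $\tilde\Theta(K^{3/4}\sqrt T)$. Jin's lower bound repeatedly hides a direction that is weakly correlated with the learner's posterior error, and ours rests on the same principle. Here the direction must stay hidden from a learner who sees every sample in full, and the rates fall below $\sqrt{KT}$. Related effects are studied in adaptive data analysis [7, 8], usually with the sample concealed from the adversary.

Our auditing algorithm combines known tools. Its update is the one that Bärmann, Pokutta and Schneider [9] use for inverse optimization, and is similar to private multiplicative weights [10]. We handle delay by interleaving copies [11]. The new step is to generate the updates from later followers, starting from an estimate which is already accurate in KL divergence.

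Finally, the idea that one observation can train the learner at every context appears in work on stochastic action sets and cross-learning [12, 13]. Our drift analysis uses the shifted entropy of [14] and a weighted-regret argument as in [15]. The matching lower bound follows Ben-David, Pál and Shalev-Shwartz [16].

## 2 Setting and background

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Delta(S)$ for the distributions on $S$. Total variation distance and relative entropy are $\mathrm{TV}$ and $\mathrm{KL}$. All hidden constants are universal, and all maps are taken to be measurable. Proofs are in the Appendix.

**Our setting.** The leader has actions $[A]$ and the follower has actions $[A_f]$. A game specifies a context space, a leader utility $u(z,a_l,a_f)\in[0,1]$, and a utility $u_i(z,a_l,a_f)\in[0,1]$ for each type $i\in[K]$. The leader knows these functions, which extend linearly to mixed strategies $x\in\Delta([A])$. Type $i$ plays $b_i(z,x)\in\arg\max_a u_i(z,x,a)$, with ties resolved by a fixed known order. Define the payoff vector $g_z(x)\in[0,1]^K$ by
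$$g_z(x)[i]=u(z,x,b_i(z,x)).$$
In round $t$ the leader sees $z_t$, commits to $x_t$, earns $g_{z_t}(x_t)[f_t]$, and observes the type $f_t$.

**Definition 2.1 (Regret with i.i.d. followers).** If the types are drawn i.i.d. from an unknown $F\in\Delta([K])$, the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\sup_x\langle F,g_{z_t}(x)\rangle-\langle F,g_{z_t}(x_t)\rangle\Big).$$

This is the expected contextual Stackelberg regret of [1, Definition 4.5]. Every summand is nonnegative. As in [1], there are two kinds of adversary.

1. A *non-adaptive* adversary knows $F$ and fixes all contexts in advance.
2. An *adaptive* adversary chooses $z_t$ knowing $F$ and the first $t-1$ rounds, including $f_1,\dots,f_{t-1}$.

The *minimax regret* is the supremum, over games of the given sizes, of the best worst-case regret that an algorithm can guarantee.

## 3 On the cost of adaptively chosen contexts

Our first result bounds the regret of every algorithm from below.

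**Theorem 3.1.** *With i.i.d. followers, the minimax regret is*

*(a) $\Omega\big(\min\{T,\ T^{3/4}(d\log(1+K/T))^{1/4}\}\big)$ against an adaptive adversary;*

*(b) $\Omega(\min\{T,\sqrt{dT}\})$ against a non-adaptive adversary.*

For intuition, take $A=A_f=2$ and $K\le T$. Pair up the types, and give each pair a hidden imbalance of order $\sqrt{K/T}$, which is too small to detect reliably. The adversary draws one bit per pair, with correlation about $\kappa$ to the part of the imbalance that is still unknown. It multiplies all the bits by a secret sign and presents them as the context. The leader's better action is determined by this sign, which the context does not reveal.

Choosing wrongly costs $\epsilon\approx\kappa\sqrt{K/T}$ per round, and finding the sign takes $\epsilon^{-2}$ new followers. The adversary can repeat the attack about $\kappa^{-2}$ times before the imbalances leak. Setting $\kappa^{-2}\epsilon^{-2}=T$ gives regret $T\epsilon\approx K^{1/4}\sqrt T$.

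For $A=A_f=2$ and $K=T$, part (a) gives $\Omega(T^{3/4})$, contradicting [1, Corollary 4.8]. The proof of that corollary applies Hoeffding's inequality at a context and strategy which depend on the sample. For $K\ge2^T$, part (a) shows that linear regret is unavoidable even though the followers are i.i.d.

The greedy algorithm of [1], which optimizes against the empirical distribution of past types, can do much worse than this lower bound.

**Proposition 3.2.** *There is a game with $A=A_f=2$ in which an adaptive adversary forces the greedy algorithm to have regret $\Omega(\min\{T,\sqrt{KT}\})$.*

## 4 Attaining the optimal rates

Both settings use the following structural lemma. Part (a) is a quantitative form of the discretization in [1, 2].

**Lemma 4.1.** *Fix a context $z$.*

*(a) There is a finite set $\mathcal E_z\subseteq\Delta([A])$ with $\log|\mathcal E_z|=O(A\log(A_f\lceil K/A\rceil))$ such that every $g_z(x)$ is within $1/T$ of $\operatorname{conv}g_z(\mathcal E_z)$ in sup norm.*

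*(b) Let $\mathrm{opt}_z(Q)$ be a maximizer of $\langle Q,g_z(x)\rangle$ over $x\in\mathcal E_z$. If $\widehat F$ is the empirical distribution of $n$ independent draws from $F$, then*
$$\sup_x\langle F,g_z(x)\rangle-\mathbb E\langle F,g_z(\mathrm{opt}_z(\widehat F))\rangle\le\frac1T+O\big(\sqrt{d/n}\big).$$

Evaluating $\mathrm{opt}_z$ is the offline problem that the greedy algorithm solves in each round. We do not claim that it takes polynomial time.

### 4.1 I.i.d. followers and adversarial contexts

Lemma 4.1(b) requires a sample which is independent of the context. Against an adaptive adversary, such a sample is available only after the leader has acted. Algorithm 1 waits for it, identifies a near-optimal strategy for the old context, and shifts weight toward the types against which that strategy would have done better.

> **Algorithm 1: Learning with delayed audits**
>
> **Input:** initial estimate $Q\in\Delta([K])$, delay $n$, step size $\eta$.
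>
> Set $Q_1=\dots=Q_n=Q$. For $t=1,2,\dots$:
>
> 1. Observe $z_t$, commit to $x_t=\mathrm{opt}_{z_t}(Q_t)$, and observe $f_t$.
> 2. If $s=t-n+1\ge1$, let $\widehat F_s$ be the empirical distribution of $f_s,\dots,f_t$, and set
> $$\tilde x_s=\mathrm{opt}_{z_s}(\widehat F_s),\qquad v_s=g_{z_s}(\tilde x_s)-g_{z_s}(x_s),\qquad Q_{s+n}[i]\propto Q_s[i]e^{\eta v_s[i]}.$$

We first give a guarantee for an arbitrary initial estimate.

**Theorem 4.2.** *Suppose $\mathbb E\,\mathrm{KL}(F\|Q)\le\Lambda$, where $\Lambda>0$, and let $N\le T$. Set $n=\lceil\sqrt{dN/\Lambda}\rceil$ and $\eta=\sqrt{2n\Lambda/N}$. Against any adaptive adversary, the regret of Algorithm 1 over $N$ rounds is at most*
$$O\big(N^{3/4}(d\Lambda)^{1/4}\big)+N/T.$$

For greedy play with the same estimate, [1, Theorem 4.6] and Pinsker's inequality give $1+O(N\sqrt\Lambda)$. Auditing replaces $N\sqrt\Lambda$ by its geometric mean with $\sqrt{dN}$.

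To obtain an end-to-end bound, restart Algorithm 1 at rounds $N=1,2,4,\dots$, each time for $N$ rounds. Use $\Lambda=\log(1+K/N)$ and the add-one estimate
$$Q[i]=\frac{1+|\{t<N:f_t=i\}|}{N-1+K}.$$

**Corollary 4.3.** *Against an adaptive adversary, this algorithm has regret $O\big(T^{3/4}(d\log(1+K/T))^{1/4}\big)$.*

If the contexts are fixed in advance, audits are unnecessary.

**Corollary 4.4.** *Against a non-adaptive adversary, greedy play with $\mathrm{opt}_z$ has regret $O(\sqrt{dT})$.*

Since regret is at most $T$, these corollaries match Theorem 3.1. In particular, they complete the proof of Theorem 1.1.

### 4.2 I.i.d. contexts and adversarial followers

Now the adversary chooses $f_t$ from the history, after which $z_t$ is drawn from a distribution $P_t$. In this subsection, $P_t=P$ is fixed and unknown.

**Definition 4.5 (Regret with random contexts).** With the supremum taken over all policies $\pi$ from contexts to mixed strategies,
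$$R(T)=\mathbb E\Big[\sup_\pi\sum_{t=1}^T\int g_z(\pi(z))[f_t]\,dP_t(z)-\sum_{t=1}^Tg_{z_t}(x_t)[f_t]\Big].$$

For a fixed follower sequence, this is [1, Definition 4.9]. Against an adaptive adversary, our benchmark is scored on fresh contexts. Its expectation is at least the expected utility of every fixed policy, which is the quantity analyzed in [1, Lemma 4.10].

Observing $f_t$ reveals the payoffs at every context. The leader can therefore maintain a separate learner for each context, and compute its state only when that context appears. The learner at $z$ uses a convex set $\mathcal C_z$, reward vectors $\gamma_z(f)$, and a regularizer $\psi_z$:

- If $D=K$, take $\mathcal C_z=\operatorname{conv}g_z(\mathcal E_z)$, the unit vectors $\gamma_z(f)=e_f$, and $\psi_z(p)=\frac12\|p\|_2^2$.
- Otherwise, take $\mathcal C_z=\Delta(\mathcal E_z)$, $\gamma_z(f)=(g_z(x)[f])_{x\in\mathcal E_z}$, and $\psi_z(p)=2\sum_x(p[x]+\alpha)\log(p[x]+\alpha)$, where $\alpha=1/|\mathcal E_z|$.

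In both cases, each $p\in\mathcal C_z$ corresponds to a lottery over $\mathcal E_z$ with expected utility $\langle p,\gamma_z(f)\rangle$ against every type $f$. Let $\mathcal B_z$ be the Bregman divergence of $\psi_z$.

> **Algorithm 2: Learning by replaying past followers**
>
> **Input:** step size $\eta$ and a starting point $p_1(z)\in\mathcal C_z$ for each $z$.
>
> In round $t$, observe $z=z_t$ and compute, for $s=1,\dots,t-1$,
> $$p_{s+1}(z)=\arg\max_{p\in\mathcal C_z}\ \eta\langle p,\gamma_z(f_s)\rangle-\mathcal B_z(p,p_s(z)).$$
> Draw $x_t$ from the lottery for $p_t(z)$, commit to it, and observe $f_t$.

**Theorem 4.6.** *With i.i.d. contexts, the minimax regret is $\Theta(\min\{T,\sqrt{DT}\})$, whether or not the followers are chosen adaptively. Algorithm 2 attains it with $\eta=\sqrt{D/T}$.*

## 5 Extension to drifting contexts

Harris, Wu and Balcan ask about adversaries lying between their relaxations and the fully adversarial model. We consider one such family. The adversary picks both $f_t$ and $P_t$ from the history, subject to
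$$\sum_{t=2}^T\mathrm{TV}(P_t,P_{t-1})\le V$$
on every run. The leader never observes $P_t$. The case $V=0$ is Section 4.2, and $V=T$ allows arbitrary context sequences.

**Theorem 5.1.** *With drift budget $V$, the minimax regret is $\Theta(\min\{T,\sqrt{D(1+V)T}\})$. Algorithm 2 attains it with $\eta=\sqrt{D(1+V)/T}$, and the lower bound holds for non-adaptive adversaries.*

Thus, for games of a fixed size, sublinear regret can be guaranteed exactly when $V=o(T)$.

## 6 Conclusion

We have determined the full-feedback minimax regret in both relaxations of [1], for all values of $K$, $A$, $A_f$ and $T$. With i.i.d. followers and $K\le T$, adaptivity of the contexts costs a factor of order $(K/d)^{1/4}$. Two questions seem natural.

1. **Adversaries who do not see the types.** Our lower bound uses the past followers to choose each context. What is the rate if the adversary sees only the leader's commitments?
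2. **Structured contexts.** Our hard contexts have dimension of order $\min\{K,T\}$. How does the cost of adaptivity depend on the context dimension when utilities are linear in the context?

## A Appendix for Section 3: On the cost of adaptively chosen contexts

Let $B=A-1$ and $m=\lfloor\log_2A_f\rfloor$, so that $Bm\ge\frac14A\log_2A_f$. Our constructions randomize over $F$ and the adversary's choices. For any given algorithm, averaging then yields a fixed $F$ and a deterministic adversary with at least the same regret. If a construction needs fewer than $K$ types, the others never appear.

### A.1 Two lemmas

Call the $\lfloor A_f/2\rfloor$ follower actions of lowest tie-breaking priority *good*, and the others *bad*. Let the leader's utility be $1$ if the follower's action is good, and $0$ otherwise.

A *test* is a function $\phi:\Delta([A])\to\{\pm1\}$ which is a step function of a single coordinate, with at most $2^m$ pieces, each of positive length. If $\phi$ is a test, so is $-\phi$.

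**Lemma A.1.** *For every test $\phi$ there is a follower payoff table against which the leader earns at most $(1+\phi(x))/2$, with equality away from the jumps of $\phi$.*

*Proof.* Suppose $\phi$ depends on $x[c]$ and jumps at $\tau_1<\tau_2<\cdots$. The pieces alternate in sign, so at most $2^{m-1}\le\lfloor A_f/2\rfloor$ have each sign. Assign distinct good actions to the positive pieces and distinct bad actions to the negative ones.

Give the action of piece $p=0,1,\dots$ the follower utility $\sum_{j\le p}(x[c]-\tau_j)$, and give unused actions utility $-1$. These functions are affine on the simplex, so they come from a payoff table, which we rescale into $[0,1]$. Away from the jumps, the action of the current piece is the unique best response. At a jump, a good and a bad action tie, and the bad one is chosen. ∎

For $c\in[B]$ and $j\in[m]$, consider the $j$-th binary digit of $\min\{1,Bx[c]\}$, coded as a sign, with $1=0.11\ldots$ in binary. These are $Bm$ tests, which we call $\phi_1,\dots,\phi_{Bm}$. The first $B$ coordinates of $x$ can be chosen freely in $[0,1/B]$. Hence every sign pattern of these tests is realized away from all jumps.

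**Lemma A.2.** *Let $\theta,X_1,\dots,X_p$ be random signs and $H$ a random variable. Put $\nu_s=\mathbb E[X_s\mid\theta,H,X_{<s}]$. Then*
$$\mathbb E\big(\mathbb E[\theta\mid H,X_{1:p}]-\mathbb E[\theta\mid H]\big)^2\le2\sum_s\mathbb E\nu_s^2.$$

*Proof.* By Pinsker's inequality and the chain rule for mutual information, the left side is at most $2\sum_sI(\theta;X_s\mid H,X_{<s})$. Each mutual information is at most the expected KL divergence of the law of $X_s$, given $(\theta,H,X_{<s})$, from the uniform law. For a sign with mean $\nu$, that divergence is at most the $\chi^2$-divergence, which equals $\nu^2$. ∎

### A.2 The hard game

Take positive integers $r\le Bm$, $q$ and $\ell$ with $rq2^\ell\le K$. There are $G=rq$ *cells*, divided into $r$ groups of size $q$. Let $k(i)$ be the group of cell $i$.

Types are pairs $(i,y)\in[G]\times\{\pm1\}^\ell$, and contexts are pairs $(j,h)\in[\ell]\times\{\pm1\}^G$. In context $(j,h)$, type $(i,y)$ has the payoff table that Lemma A.1 provides for the test $h_iy_j\phi_{k(i)}$.

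Draw $\theta\in\{\pm1\}^{G\times\ell}$ uniformly, and set $\sigma=\sqrt{G/(20T)}$. We will always have $G\le T$. Under $F=F_\theta$, the cell $i$ is uniform. Given $i$, the bits $y_j$ are independent with means $\sigma\theta_{ij}$. Therefore
$$\langle F,g_{(j,h)}(x)\rangle\le\frac12+\frac{\sigma}{2G}\sum_{i=1}^Gh_i\theta_{ij}\phi_{k(i)}(x),\tag{1}$$
with equality away from the jumps.

*Proof of Theorem 3.1(b).* Take $q=\ell=1$ and $r=\min\{Bm,\lfloor K/2\rfloor,T\}=\Omega(\min\{d,T\})$. Always present the context $(1,(1,\dots,1))$. By (1), the regret in round $t$ is at least
$$\frac{\sigma}{2r}\sum_{k=1}^r\big(1-\theta_{k1}\phi_k(x_t)\big).$$
Let $\mu_k=\mathbb E[\theta_{k1}\mid f_{<t}]$. Cell $k$ appears at most $T/r$ times in expectation. Applying Lemma A.2 conditionally on the cells gives $\mathbb E\mu_k^2\le2\sigma^2T/r=1/10$. Thus $\mathbb E[\theta_{k1}\phi_k(x_t)]\le\mathbb E|\mu_k|\le1/2$, and $R(T)\ge T\sigma/4=\Omega(\sqrt{rT})$. ∎

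### A.3 The adaptive adversary

**Proposition A.3.** *Let $q_0=4000^2$. Suppose in addition that $q\ge q_0$, $\ell\le q$ and $rq\le T/2$. In the game above, an adaptive adversary can force*
$$R(T)=\Omega\big(\sqrt T\,(r^2q\ell)^{1/4}\big).$$

*Proof.* Set
$$M=\big\lceil\sqrt{q/\ell}\,\big\rceil,\qquad n=\Big\lfloor\frac{T}{\ell M}\Big\rfloor,\qquad \kappa=\frac1{\sqrt{20M}}.$$
Then $M\le2\sqrt{q/\ell}$ and $\ell M\le2q\le T$. It follows that
$$\ell Mn\ge\frac T2,\qquad \kappa^2q\ge\frac{\sqrt q}{40}\ge100,\qquad \frac{\kappa^2\sigma^2n}{r}\le\frac{q}{400\,\ell M^2}\le\frac1{400}.\tag{2}$$

The adversary plays stages $j=1,\dots,\ell$, each consisting of $M$ phases of $n$ rounds. It plays arbitrarily in any remaining rounds. In each phase it draws a sign $w_i$ for every cell. The *record* of $(i,j)$ lists, in time order, the bits $y_j$ of the followers from cell $i$ and the signs $w_i$ drawn during stage $j$.

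At the start of a phase of stage $j$, let $H_i$ be the current record of $(i,j)$, and let $\mu_i=\mathbb E[\theta_{ij}\mid H_i]$. The adversary proceeds as follows.

1. It draws independent signs $w_i$ with means $\kappa(\theta_{ij}-\mu_i)$. This is possible since $2\kappa\le1$.
2. It draws $s\in\{\pm1\}^r$ uniformly and independently of everything else.
3. It presents the context $(j,h)$ throughout the phase, where $h_i=s_{k(i)}w_i$.

Condition on the cells of all $T$ followers, which are independent of $\theta$. Each new entry in the record of $(i,j)$ is generated from $\theta_{ij}$, the earlier entries of that record, and fresh randomness. Hence the pairs consisting of $\theta_{ij}$ and its record are conditionally independent across $(i,j)$. We use this conditioning below, and average over the cells when taking unconditional expectations.

Fix a round $t$ in a phase of stage $j$, and define $Y_k=\sum_{i:k(i)=k}w_i\theta_{ij}$. Compare $x_t$ with a strategy $x$ that avoids all jumps and has $\phi_k(x)=s_k$ for every $k$. By (1), the regret in round $t$ is at least
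$$\frac\sigma G\sum_{k=1}^rY_k\,\mathbf 1\{\phi_k(x_t)\ne s_k\}.\tag{3}$$

*Step 1: $Y_k$ is close to $\kappa q$.* In expectation, $H_i$ contains at most $T/G$ follower bits, each with $\nu^2=\sigma^2$ in the notation of Lemma A.2. It also contains at most $M$ earlier signs, each with $\mathbb E\nu^2\le\kappa^2$, because the conditional variance of a sign is at most $1$. Therefore
$$\mathbb E\mu_i^2\le2\big(\sigma^2T/G+\kappa^2M\big)=\tfrac15.$$
Given all records at the start of the phase, the products $w_i\theta_{ij}$ are independent signs with means $\kappa(1-\mu_i^2)$. So $Y_k$ has conditional variance at most $q$. By (2),
$$\mathbb E|Y_k-\kappa q|\le\sqrt q+\tfrac15\kappa q\le\tfrac3{10}\kappa q.\tag{4}$$

*Step 2: the leader cannot predict $s_k$.* Let $w^{(k)}$ be the vector of current signs $w_i$ in group $k$. Let $\mathcal R$ consist of:

- the cells of all followers, and the full types up to the end of the phase;
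- all signs drawn by the adversary so far, except the current $w^{(k)}$ and $s_k$;
- the leader's internal randomness.

Then $x_t$ is a function of $(\mathcal R,\,s_kw^{(k)})$, and $s_k$ is independent of $(\mathcal R,w^{(k)})$.

Let $X_i$ list the bits $y_j$ of the followers from cell $i$ during the phase, and let $\mu_i'=\mathbb E[\theta_{ij}\mid H_i,X_i]$. Given $(\theta_{ij},H_i)$, the sign $w_i$ is independent of $X_i$. By the independence of the records, the coordinates of $w^{(k)}$ are therefore independent given $\mathcal R$, with
$$\mathbb E[w_i\mid\mathcal R]=\kappa(\mu_i'-\mu_i).$$
Lemma A.2 gives $\mathbb E(\mu_i'-\mu_i)^2\le2\sigma^2n/G$. So the expected KL divergence of the conditional law of $w^{(k)}$ from the uniform law is at most
$$q\kappa^2\cdot\frac{2\sigma^2n}{G}=\frac{2\kappa^2\sigma^2n}{r}\le\frac1{200}.$$
By Pinsker's inequality, replacing $w^{(k)}$ by an independent uniform vector changes the law of $(\mathcal R,w^{(k)},s_k)$ by at most $1/20$ in total variation. After this replacement, $s_k$ is independent of $(\mathcal R,s_kw^{(k)})$, so any guess is wrong with probability $1/2$. Hence
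$$\mathbb P\big(\phi_k(x_t)\ne s_k\big)\ge\tfrac9{20}.\tag{5}$$

*Step 3: summing over rounds.* By (4) and (5),
$$\mathbb E\big[Y_k\mathbf 1\{\phi_k(x_t)\ne s_k\}\big]\ge\big(\tfrac9{20}-\tfrac3{10}\big)\kappa q\ge\tfrac1{10}\kappa q.$$
Thus (3) has expectation at least $\sigma\kappa/10$. The phases cover at least $T/2$ rounds, so
$$R(T)\ge\frac{T\sigma\kappa}{20}=\frac1{400}\sqrt{\frac{TG}{M}}\ge\frac{\sqrt T\,(r^2q\ell)^{1/4}}{400\sqrt2}.\qquad∎$$

*Proof of Theorem 3.1(a).* Let $U=\lfloor\min\{K,T\}/2\rfloor$. If $U<q_0$, then $K$ or $T$ is bounded by a constant. The claimed rate is then $O(\sqrt T)$, and part (b) suffices. Otherwise set
$$r=\min\{Bm,\lfloor U/q_0\rfloor\},\qquad q=\lfloor U/r\rfloor,\qquad \ell=\min\{q,\lfloor\log_2(K/U)\rfloor\}.$$
These satisfy the hypotheses of Proposition A.3. Moreover, $U/2\le rq\le U$ and $r=\Omega(\min\{d,T\})$.

If $\ell=q$, then $K/U\ge2^q>3$, which forces $K>T$. In this case $r^2q\ell\ge U^2/4=\Omega(T^2)$, and the regret is $\Omega(T)$.

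Otherwise $\ell=\lfloor\log_2(K/U)\rfloor$, and we claim that $rq\ell=\Omega(T\log(1+K/T))$. For $K\le T$, this follows from $rq=\Omega(K)$. For $K>T$, it follows from $rq=\Omega(T)$ and $\ell\ge\frac12\log_2(2K/T)$. Proposition A.3 now gives
$$R(T)=\Omega\Big(T^{3/4}\big(\min\{d,T\}\log(1+K/T)\big)^{1/4}\Big).$$
This is the desired bound if $d\le T$. If $d>T$, then $K>T$ and the right side is $\Omega(T)$. ∎

### A.4 The greedy algorithm

*Proof of Proposition 3.2.* A context is a pair $(S,\tau)$ with $S\subseteq[K]$ and $\tau\in[0,1]$. Action 1 is strictly dominant for types in $S$, and action 2 is strictly dominant for the others. The leader's first action pays $\mathbf 1\{a_f=1\}$, and its second pays $\tau$.

Let $F$ be uniform, and let $\widehat F$ be the empirical distribution after $n\ge1$ rounds. The adversary chooses
$$S=\{i:\widehat F[i]>F[i]\},\qquad \tau=\tfrac12\big(F(S)+\widehat F(S)\big).$$
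Whenever $\widehat F\ne F$, the greedy algorithm plays its first action and loses $\tau-F(S)=\mathrm{TV}(F,\widehat F)/2$.

The centered count $Z$ of any type has variance $v\ge n/(2K)$ and fourth moment at most $v+3v^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge \frac{v^{3/2}}{\sqrt{v+3v^2}}\ge\tfrac12\min\{v,\sqrt v\}.$$
So $\mathbb E\,\mathrm{TV}(F,\widehat F)=\frac K{2n}\mathbb E|Z|=\Omega(\min\{1,\sqrt{K/n}\})$. Summing over $n<T$ proves the claim for $T\ge2$. For $T=1$, it follows from Theorem 3.1(b). ∎

## B Appendix for Section 4: Attaining the optimal rates

We use two standard facts.

- **Sign patterns.** A family of $H\ge A$ affine functions on $\mathbb R^A$ has at most $\sum_{k\le A}2^k\binom Hk\le(2eH/A)^A$ sign patterns in $\{-,0,+\}^H$.
- **Uniform convergence.** For a class of $[0,1]$-valued functions of pseudo-dimension at most $p$, where $p\ge1$, the expected largest deviation between empirical and true means on $n$ i.i.d. samples is $O(\sqrt{p/n})$. This is Dudley's entropy bound combined with Haussler's covering bound [17].

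*Proof of Lemma 4.1.* (a) Consider the $A$ coordinates of $x$ and the differences $u_i(z,x,a)-u_i(z,x,a')$. These are $H=A+K\binom{A_f}2$ linear functions, and $H/A\le A_f^2\lceil K/A\rceil$. Their sign patterns divide the simplex into at most $(2eH/A)^A$ convex regions. On each region all best responses are constant, so $g_z$ is linear there.

The closure of a region is a polytope. Each vertex is determined by $\sum_ax[a]=1$ and the vanishing of $A-1$ of the functions, so there are at most $\binom H{A-1}\le(2eH/A)^A$ vertices. For each region and each vertex of its closure, put into $\mathcal E_z$ a point of the region within $\ell_1$-distance $1/T$ of that vertex. This gives the stated size bound.

Any $x$ is a convex combination of the vertices for its region. The same combination of the chosen points is a point $x'$ of that region with $\|x-x'\|_1\le1/T$. By linearity, $g_z(x')\in\operatorname{conv}g_z(\mathcal E_z)$ and $\|g_z(x)-g_z(x')\|_\infty\le1/T$.

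(b) Suppose the class $\{i\mapsto g_z(x)[i]\}_x$ pseudo-shatters $p\ge A$ types, with thresholds $\tau_1,\dots,\tau_p$. Whether the payoff against the $s$-th type exceeds $\tau_s$ is determined by the signs of that type's $\binom{A_f}2$ utility differences and of the $A_f$ functions $u(z,x,a)-\tau_s$. Hence $2^p\le(2epA_f^2/A)^A$, which implies $p=O(A\log A_f)$. We also have $\mathbb E\|\widehat F-F\|_1\le\sum_i\sqrt{F[i]/n}\le\sqrt{K/n}$. Together these give
$$\mathbb E\sup_x\langle\widehat F-F,g_z(x)\rangle=O(\sqrt{d/n}).$$
Let $x^\circ=\mathrm{opt}_z(F)$ and $\tilde x=\mathrm{opt}_z(\widehat F)$. By part (a), $x^\circ$ is within $1/T$ of optimal for $F$. Finally,
$$\langle F,g_z(x^\circ)\rangle=\mathbb E\langle\widehat F,g_z(x^\circ)\rangle\le\mathbb E\langle\widehat F,g_z(\tilde x)\rangle\le\mathbb E\langle F,g_z(\tilde x)\rangle+O(\sqrt{d/n}).\qquad∎$$

*Proof of Theorem 4.2.* For the analysis, extend the i.i.d. follower sequence beyond round $N$, so that $\tilde x_t$, $v_t$ and $Q_{t+n}$ are defined for all $t\le N$. The regret in round $t$ equals
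$$\Big(\sup_x\langle F,g_{z_t}(x)\rangle-\langle F,g_{z_t}(\tilde x_t)\rangle\Big)+\langle F,v_t\rangle.$$
The followers $f_t,\dots,f_{t+n-1}$ are independent of $z_t$. By Lemma 4.1(b), the first term has expectation at most $1/T+O(\sqrt{d/n})$.

For the second term, note that $\langle Q_t,v_t\rangle\le0$ by the choice of $x_t$, and that $v_t\in[-1,1]^K$. Hoeffding's lemma gives $\log\sum_iQ_t[i]e^{\eta v_t[i]}\le\eta^2/2$. Therefore
$$\mathrm{KL}(F\|Q_{t+n})\le\mathrm{KL}(F\|Q_t)-\eta\langle F,v_t\rangle+\eta^2/2.$$
Telescoping within each residue class modulo $n$ yields
$$\mathbb E\sum_{t=1}^N\langle F,v_t\rangle\le\frac{n\Lambda}\eta+\frac{\eta N}2=\sqrt{2n\Lambda N}.$$
The regret is thus at most $N/T+O(N\sqrt{d/n})+\sqrt{2n\Lambda N}$.

If $\Lambda\le dN$, then $\sqrt{dN/\Lambda}\le n\le2\sqrt{dN/\Lambda}$, and the last two terms are $O(N^{3/4}(d\Lambda)^{1/4})$. If $\Lambda>dN$, the trivial bound $N$ suffices. ∎

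*Proof of Corollary 4.3.* Let $c_i$ be the count of type $i$ in the first $N-1$ rounds. For $F[i]>0$,
$$\mathbb E\frac1{c_i+1}=\frac{1-(1-F[i])^N}{NF[i]}\le\frac1{NF[i]}.$$
By Jensen's inequality,
$$\mathbb E\,\mathrm{KL}(F\|Q)\le\log\sum_iF[i]^2\,\mathbb E\frac1{Q[i]}\le\log\frac{N-1+K}N\le\log(1+K/N).$$
The function $N\log(1+K/N)$ is increasing in $N$. So by Theorem 4.2, the epoch starting at round $N\le T$ has regret at most
$$O\Big(\sqrt N\,\big(dT\log(1+K/T)\big)^{1/4}\Big)+N/T.$$
Truncating the last epoch cannot increase its regret. Summing over the powers of two $N\le T$ proves the claim. ∎

*Proof of Corollary 4.4.* The context $z_t$ is independent of $f_1,\dots,f_{t-1}$. Apply Lemma 4.1(b) with $n=t-1$ for each $t\ge2$, and sum. ∎

Theorem 4.6 is the case $V=0$ of Theorem 5.1, which we prove next.

## C Appendix for Section 5: Extension to drifting contexts

*Proof of the upper bound in Theorem 5.1.* We first check the two regularizers. If $D=K$, then $\psi_z$ is 1-strongly convex in $\ell_2$, the reward vectors have $\ell_2$-norm $1$, and $\mathcal B_z\le K/2$.

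Otherwise $\sum_x(p[x]+\alpha)=2$, so Cauchy–Schwarz gives $\sum_x2\xi[x]^2/(p[x]+\alpha)\ge\|\xi\|_1^2$ for every vector $\xi$. Thus $\psi_z$ is 1-strongly convex in $\ell_1$. The reward vectors have sup norm at most $1$, and
$$\mathcal B_z(p,p')=2\sum_x(p[x]+\alpha)\log\frac{p[x]+\alpha}{p'[x]+\alpha}\le4\log(1+|\mathcal E_z|).$$
In both cases, Lemma 4.1(a) shows that $0\le\mathcal B_z\le CD$ for a universal constant $C$.

Fix a run and a policy $\pi$. By Lemma 4.1(a), there is $p^*(z)\in\mathcal C_z$ with $\langle p^*(z),\gamma_z(f)\rangle\ge g_z(\pi(z))[f]-1/T$ for every $f$. Put $\Phi_t(z)=\mathcal B_z(p^*(z),p_t(z))$. The one-step inequality for mirror descent [18] states that
$$\langle p^*(z)-p_t(z),\gamma_z(f_t)\rangle\le\frac{\Phi_t(z)-\Phi_{t+1}(z)}\eta+\frac\eta2.$$
Integrate against $P_t$ and sum over $t$. Summation by parts gives
$$\sum_{t=1}^T\int(\Phi_t-\Phi_{t+1})\,dP_t\le\int\Phi_1\,dP_1+\sum_{t=2}^T\int\Phi_t\,d(P_t-P_{t-1})\le CD(1+V).$$
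This holds for every run and every $\pi$.

The type $f_t$, the distribution $P_t$ and the map $p_t(\cdot)$ are all determined before $z_t$ is drawn. So the leader's conditional expected utility in round $t$ is $\int\langle p_t(z),\gamma_z(f_t)\rangle\,dP_t(z)$. We conclude that
$$R(T)\le1+\frac{CD(1+V)}\eta+\frac{\eta T}2=O\big(\sqrt{D(1+V)T}\big).\qquad∎$$

*Proof of the lower bound in Theorem 5.1.* We first construct a complete binary tree of depth $L=\Omega(D)$, whose nodes are labeled using at most $K/2$ distinct tests. The two edges below a node correspond to the two values of its test. We require that every root-to-leaf path is realized by a strategy which avoids all jumps. There are two candidates.

- The tests $\phi_k$ of Appendix A give depth $\min\{Bm,\lfloor K/2\rfloor\}=\Omega(d)$.
- If $K\ge2A$, let $\lambda=\lfloor\log_2(1+K/(2B))\rfloor$. Use the tests which compare $Bx[c]$ with $a2^{-\lambda}$, for $c\in[B]$ and $1\le a<2^\lambda$. There are at most $K/2$ of them. Binary search in each coordinate gives depth $B\lambda=\Omega(A\log\lceil K/A\rceil)$.

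We have $D\le d+A\log_2\lceil K/A\rceil$ in general, and $D\le2d$ when $K<2A$. So one of the two trees has depth $\Omega(D)$. For each test $\phi$ in that tree and each sign $\epsilon$, let type $(\phi,\epsilon)$ have the payoff table of Lemma A.1 for $\epsilon\phi$, in every context.

Consider a block of $N$ rounds with a constant context. Split it into $L'=\min\{L,N\}$ segments, each of length at least $\lfloor N/L'\rfloor$, and start at the root. In each segment, send the types $(\phi,\epsilon_t)$, where $\phi$ labels the current node and the $\epsilon_t$ are independent uniform signs. At the end of the segment, follow the edge given by the sign of $\sum_t\epsilon_t$, breaking ties arbitrarily. This sequence can be drawn in advance.

The leader earns at most $1/2$ per round in expectation. A strategy realizing the final path earns $n/2+\frac12|\sum_t\epsilon_t|$ on a segment of length $n$. Khintchine's inequality gives $\mathbb E|\sum_t\epsilon_t|\ge\sqrt{n/2}$, so the block contributes regret $\Omega(\sqrt{NL'})$.

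Finally, divide the horizon into $J=\min\{T,1+\lfloor V\rfloor\}$ blocks, each of length at least $\lfloor T/J\rfloor$. Give each block its own context, and let $P_t$ be the corresponding point mass. The total drift is $J-1\le V$, and a single policy can use the best strategy in every block. Summing over blocks,
$$R(T)=\Omega\big(\sqrt{T\min\{T,JL\}}\big)=\Omega\big(\min\{T,\sqrt{D(1+V)T}\}\big).\qquad∎$$
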